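# A SHORT PROOF OF CONVERGENCE THEOREMS FOR A GENERALIZED MIXED EQUILIBRIUM PROBLEM WITH PERTURBATION AND INFINITELY MANY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Hu and Wong [Taiwanese J. Math. 15 (2011), 1341-1367] studied an anchored iteration in Hilbert space for finding a solution of a generalized mixed equilibrium problem with perturbation that is also a common fixed point of a pointwise convergent sequence of nonexpansive mappings. They proved strong convergence to the solution nearest the anchor. We give a short direct proof of their theorem. If infinitely many iterates stayed away from that solution and failed to make a prescribed amount of progress, they would have a weak cluster point that is a solution still nearer the anchor. The proof needs no a priori bound, no asymptotic regularity and no auxiliary lemma on real sequences. It holds under their hypotheses, and their three conditions on differences of consecutive parameters and mappings can be deleted. When the anchor weights are summable, the same estimate gives their weak convergence theorems.

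*Mathematics Subject Classification:* 47H09, 47H05, 47J25.

*Key words and phrases:* Generalized mixed equilibrium problem, Halpern iteration, Nonexpansive mapping, Inverse-strongly monotone mapping, Strong and weak convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F(S)$ is the fixed point set of a mapping $S$. We call $S:C\to C$ nonexpansive when it is 1-Lipschitz. For $\alpha>0$, we call $A:C\to H$ $\alpha$-inverse-strongly monotone when
$$\langle Ax-Az,x-z\rangle\ge\alpha\|Ax-Az\|^2,\quad\forall x,z\in C.$$
A bifunction $f:C\times C\to\mathbf R$ is monotone when $f(x,z)+f(z,x)\le0$ for all $x,z\in C$.

Given such an $f$, a function $\varphi:C\to\mathbf R$ and mappings $A,B:C\to H$, Ceng, Hu and Wong [1] considered the set $GMEPP$ of all $x\in C$ satisfying
$$f(x,t)+\varphi(t)-\varphi(x)+\langle(A+B)x,t-x\rangle\ge0,\quad\forall t\in C.\tag{1.1}$$
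The choice $B=0$ gives the problem of Peng and Yao [2]. Taking also $\varphi=0$ gives that of Takahashi and Takahashi [3], and taking $f=0$ as well leaves the variational inequality, with solution set $VI(C,A)$.

For $r>0$ and $x\in H$, the resolvent $T_r^{(f,\varphi)}x$ is by definition the point $y\in C$ such that
$$f(y,t)+\varphi(t)-\varphi(y)+\tfrac1r\langle t-y,y-x\rangle\ge0,\quad\forall t\in C.\tag{1.2}$$
The algorithm of [1] combines a scheme of Plubtieng and Kumam [4] with an anchor $u\in C$, as in Halpern's method [5]. It starts at any $x_1\in C$ and sets
$$\begin{aligned}y_n&=T_{\lambda_n}^{(f,\varphi)}(x_n-\lambda_n(A+B)x_n),\\x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_ny_n+\delta_nS_ny_n.\end{aligned}\tag{1.3}$$

**Theorem CHW** ([1, Theorem 3.1]). *Suppose that $f$ is monotone, zero on the diagonal, weakly upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. Suppose that $\varphi$ is convex and lower semicontinuous, and that either $C$ is bounded or the coercivity condition (A1) of [1] holds. Let $A$ and $B$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively. Let nonexpansive mappings $S_n:C\to C$ converge pointwise to $S$, with $F(S)=\bigcap_nF(S_n)$ and $F(S)\cap GMEPP\ne\emptyset$. Take $\lambda_n\le\min\{\alpha,\beta\}$ and nonnegative weights with $\alpha_n+\beta_n+\gamma_n+\delta_n=1$ such that*
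$$\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad0<\liminf\beta_n\le\limsup\beta_n<1,\quad\liminf\delta_n>0,$$
$$0<\liminf\lambda_n\le\limsup\lambda_n<\min\{\alpha,\beta\}.$$
*Assume also that, for all bounded $K\subset C$,*
$$\frac{\gamma_{n+1}}{1-\beta_{n+1}}-\frac{\gamma_n}{1-\beta_n}\to0,\quad\lambda_{n+1}-\lambda_n\to0,\quad\sum_n\sup_{z\in K}\|S_{n+1}z-S_nz\|<\infty.\tag{1.4}$$
*Then the sequence (1.3) converges in norm to the point of $F(S)\cap GMEPP$ nearest to $u$.*

The proof in [1] has six steps. It obtains $x_{n+1}-x_n\to0$ from (1.4) and Suzuki's lemma [6], shows that the remaining residuals vanish, identifies the weak cluster points, and finishes with Xu's lemma [7].

Shorter routes to theorems of this type are known. Maingé [8] selects indices at which the error increases, and Saejung and Yotkaew [9] combine his device and Xu's lemma in a single statement about real sequences. Zhang and Wang [10] removed a hypothesis from the related theorem in [3]. The closest general result we know is that of Aoyama and Toyoda [11, Theorem 3.1], on Halpern iterations of strongly nonexpansive sequences in Banach spaces. After bounding the iterates, they use Maingé's device to prove that the error has a limit. They then estimate the residuals a second time and use Xu's lemma to prove that the limit is zero. In finite dimensions, Barros, Guigues, Behling and Santos [12, Lemma 3.1] use a two-stage argument based on level crossings.

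In view of these works, it is no surprise that (1.4) can be dropped, and our contribution is the proof. We examine just one set of indices: those at which the squared error is above $2\varepsilon$ and has fallen by less than $\varepsilon\alpha_n$. At these indices a single inequality gives boundedness, small residuals and a distance to $u$ below the minimum possible for a solution. There are therefore only finitely many of them, and the theorem follows.

Looking at steps that fail to make progress is Maingé's idea. Keeping the squared distance to the anchor in the estimate is familiar from work in CAT(0) spaces, such as Saejung's [13]. The squared-norm argument in Lemma 2.2 and the uniqueness argument in Theorem 3.2 go back to Opial [14].

## 2. Preliminaries and Notations

The arrows $\to$ and $\rightharpoonup$ stand for norm and weak convergence. We use two facts about the weak topology: bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed. We also use the identity
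$$\|x-z\|^2=\sum_i\theta_i\big(\|v_i-z\|^2-\|v_i-x\|^2\big)\quad\text{when }x=\sum_i\theta_iv_i,\ \ \sum_i\theta_i=1.\tag{2.1}$$
To check it, expand $\|(v_i-x)+(x-z)\|^2$ and note that the weighted cross terms sum to zero.

The following assumptions are in force from now on.

* **(B1)** $f$ is monotone, and its resolvent is defined: (1.2) has a solution for all $r>0$ and $x\in H$.
* **(B2)** $A$ and $B$ are $\alpha$- and $\beta$-inverse-strongly monotone, respectively.
* **(B3)** The nonexpansive mappings $S_n:C\to C$ converge pointwise to $S$, we have $F(S)=\bigcap_nF(S_n)$, and $\Omega:=F(S)\cap GMEPP\neq\emptyset$.

**Remark 2.1.** Solvability of (1.2) is already presupposed in writing down (1.3). It is the only purpose for which we need the other hypotheses on $f$ and $\varphi$ in Theorem CHW. They guarantee it by the classical existence theorem [15], [16, Lemma 2.12], applied to $g(y,t)=f(y,t)+\varphi(t)-\varphi(y)$. That theorem says that if $g$ is monotone, zero on the diagonal, upper semicontinuous along segments in $y$, and convex and lower semicontinuous in $t$, then some $y\in C$ satisfies $g(y,t)+\frac1r\langle t-y,y-x\rangle\ge0$ for all $t\in C$. The solution is unique, since adding the inequalities for two solutions $y,v$ gives $-\|y-v\|^2/r\ge0$.

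Put $G=A+B$ and $m=\min\{\alpha,\beta\}$. By (B2),
$$\langle Gx-Gz,x-z\rangle\ge m\big(\|Ax-Az\|^2+\|Bx-Bz\|^2\big)\ge\tfrac m2\|Gx-Gz\|^2.\tag{2.2}$$
For $x\in C$ write $U_rx=T_r^{(f,\varphi)}(x-rGx)$. Thus $y=U_rx$ is the point of $C$ satisfying
$$f(y,t)+\varphi(t)-\varphi(y)+\Big\langle\frac{x-y}r-Gx,\,y-t\Big\rangle\ge0,\quad\forall t\in C.\tag{2.3}$$
For $y=x$ this is (1.1), so $F(U_r)=GMEPP$ for every $r>0$.

**Lemma 2.1.** *Let $x,z\in C$, $r,\mu>0$, $y=U_rx$ and $v=U_\mu z$. With $e=(x-y)-(z-v)$,*
$$\Big\langle\frac{x-y}r-\frac{z-v}\mu,\,y-v\Big\rangle\ge-\frac{\|e\|^2}{2m}.\tag{2.4}$$

*Proof.* Add (2.3) for $y$, tested at $t=v$, to (2.3) for $v$, tested at $t=y$. The $\varphi$ terms cancel and the $f$ terms have nonpositive sum. So, with $D=Gx-Gz$, the left side of (2.4) is at least
$$\langle D,y-v\rangle=\langle D,x-z\rangle-\langle D,e\rangle\ge\frac m2\|D\|^2-\langle D,e\rangle\ge-\frac{\|e\|^2}{2m}.\qquad\blacksquare$$

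**Lemma 2.2.** *Let $n\to\infty$ through an infinite set of indices. Suppose that $x_n\in C$, that $y_n=U_{\lambda_n}x_n$ with $\liminf\lambda_n>0$, and that*
$$y_n\rightharpoonup w,\qquad x_n-y_n\to0,\qquad S_ny_n-y_n\to0.$$
*Then $w\in\Omega$.*

*Proof.* Since $w\in C$, we may put $v=U_mw$. Apply (2.4) to $x=x_n$, $r=\lambda_n$, $z=w$, $\mu=m$. In the limit it reads
$$-\frac{\|w-v\|^2}m\ge-\frac{\|w-v\|^2}{2m}.$$
Hence $v=w$, that is, $w\in GMEPP$. Next,
$$\|y_n-Sw\|\le\|y_n-S_ny_n\|+\|y_n-w\|+\|S_nw-Sw\|=\|y_n-w\|+o(1).$$
As $\{y_n\}$ is bounded, squaring gives $\|w-Sw\|^2+2\langle y_n-w,w-Sw\rangle\le o(1)$. Therefore $Sw=w$. ∎

Taking $x_n=y_n\in\Omega$ and $\lambda_n=m$ shows that $\Omega$ is weakly sequentially closed. Every point of $H$ thus has a nearest point in $\Omega$, namely a weak cluster point of a minimizing sequence.

## 3. Strong and Weak Convergence Theorems

The first theorem contains Theorem CHW.

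**Theorem 3.1.** *Assume (B1)-(B3). Let $u,x_1\in C$, and define $\{x_n\}$ by (1.3), where $\lambda_n>0$ and $\alpha_n,\beta_n,\gamma_n,\delta_n\ge0$ satisfy:*

1. *$\alpha_n+\beta_n+\gamma_n+\delta_n=1$;*
2. *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
3. *$\liminf\beta_n>0$ and $\liminf\delta_n>0$;*
4. *$0<\liminf\lambda_n\le\limsup\lambda_n<m$.*

*Then $\Omega$ has a unique point $P_\Omega u$ nearest to $u$, and $x_n\to P_\Omega u$.*

*Proof.* After discarding finitely many terms, conditions 3 and 4 give $c>0$ with $\beta_n\ge c$ and $\delta_n(1-\lambda_n/m)\ge c$ for all $n$. Set
$$\rho_n=\|x_n-y_n\|^2+\|x_n-x_{n+1}\|^2+\|S_ny_n-x_{n+1}\|^2.$$

**Step 1.** For all $z\in\Omega$ and all $n$,
$$\|x_{n+1}-z\|^2+\alpha_n\|u-x_{n+1}\|^2+c\rho_n\le(1-\alpha_n)\|x_n-z\|^2+\alpha_n\|u-z\|^2.\tag{3.1}$$

Lemma 2.1 with $v=z$ gives $2\langle x_n-y_n,y_n-z\rangle\ge-(\lambda_n/m)\|x_n-y_n\|^2$. Expanding $\|(x_n-y_n)+(y_n-z)\|^2$ and using $S_nz=z$, we get
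$$\|S_ny_n-z\|^2\le\|y_n-z\|^2\le\|x_n-z\|^2-(1-\lambda_n/m)\|x_n-y_n\|^2.$$
Now apply (2.1) to $x_{n+1}$, the weighted mean of $u,x_n,y_n,S_ny_n$, and insert these bounds:
$$\begin{aligned}\|x_{n+1}-z\|^2\le{}&\alpha_n\big(\|u-z\|^2-\|u-x_{n+1}\|^2\big)+(1-\alpha_n)\|x_n-z\|^2\\&-\beta_n\|x_n-x_{n+1}\|^2-\delta_n\|S_ny_n-x_{n+1}\|^2-\delta_n(1-\lambda_n/m)\|x_n-y_n\|^2.\end{aligned}$$
This implies (3.1).

**Step 2.** Let $p$ be any point of $\Omega$ nearest to $u$, and put $s_n=\|x_n-p\|^2$. For each $\varepsilon>0$,
$$s_{n+1}\le\max\{2\varepsilon,\ s_n-\varepsilon\alpha_n\}\quad\text{for all large }n.\tag{3.2}$$

Suppose instead that $s_{n+1}>2\varepsilon$ and $s_n<s_{n+1}+\varepsilon\alpha_n$ for all $n$ in an infinite set $J$. Since $0<1-\alpha_n\le1$, these indices satisfy
$$(1-\alpha_n)s_n<(1-\alpha_n)s_{n+1}+\varepsilon\alpha_n\le s_{n+1}-\varepsilon\alpha_n.$$
Substitution in (3.1), with $z=p$, yields
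$$\alpha_n\|u-x_{n+1}\|^2+c\rho_n<\alpha_n\big(\|u-p\|^2-\varepsilon\big),\quad n\in J.\tag{3.3}$$
Hence, along $J$, we have $\alpha_n>0$, $\rho_n\to0$ and $\|u-x_{n+1}\|^2<\|u-p\|^2-\varepsilon$. Pass to a subsequence of $J$ on which $x_{n+1}\rightharpoonup w$. Because $\rho_n\to0$, the mutual distances of $x_n,y_n,S_ny_n,x_{n+1}$ tend to zero, so Lemma 2.2 gives $w\in\Omega$. But $\|u-w\|^2\le\|u-p\|^2-\varepsilon$, contrary to the choice of $p$.

**Step 3.** $x_n\to p$.

Once (3.2) holds, $s_n$ cannot stay above $2\varepsilon$ forever: it would lose at least $\varepsilon\alpha_n$ at every step, and $\sum_n\alpha_n=\infty$. After it has reached $[0,2\varepsilon]$, it remains there by (3.2). As $\varepsilon$ is arbitrary, $s_n\to0$. Every nearest point $p$ is thus the limit of $\{x_n\}$, so there is only one. ∎

The next theorem contains [1, Theorem 3.2] and, for $\alpha_n\equiv0$, [1, Theorem 3.3].

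**Theorem 3.2.** *Keep the assumptions of Theorem 3.1, but replace condition 2 by $\sum_n\alpha_n<\infty$. Then $x_n\rightharpoonup w$ for some $w\in\Omega$, and $P_\Omega x_n\to w$.*

*Proof.* Discard finitely many terms as before. Step 1 did not use condition 2, so (3.1) holds. With $\tau_n=\sum_{j\ge n}\alpha_j$, it gives
$$\|x_k-z\|^2\le\|x_n-z\|^2+\tau_n\|u-z\|^2,\quad k\ge n,\ z\in\Omega.\tag{3.4}$$
Taking the upper limit in $k$ and then the lower limit in $n$, we see that $\ell(z)=\lim\|x_n-z\|^2$ exists and is finite. Hence $\{x_n\}$ is bounded, and $\rho_n\to0$ by (3.1). By Lemma 2.2, every weak cluster point $w$ of $\{x_n\}$ lies in $\Omega$.

Expanding $\|(x_n-w)+(w-z)\|^2$ along a subsequence that converges weakly to $w$ gives
$$\ell(z)=\ell(w)+\|z-w\|^2,\quad z\in\Omega.$$
So $w$ is the unique minimizer of $\ell$ on $\Omega$. There is therefore just one weak cluster point, and $x_n\rightharpoonup w$.

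Finally, let $z_n$ be a point of $\Omega$ nearest to $x_n$. Then $\|x_n-z_n\|\le\|x_n-w\|$, so $\{z_n\}$ is bounded. By (3.4),
$$\|z_n-w\|^2=\ell(z_n)-\ell(w)\le\|x_n-w\|^2-\ell(w)+\tau_n\|u-z_n\|^2\to0.\qquad\blacksquare$$

**Remark 3.1.** The proof of Theorem 3.1 saves work over the arguments discussed in Section 1 in four places.

(i) The lemmas of Suzuki, Xu, Maingé and Saejung-Yotkaew are neither invoked nor reproved. There is no division into monotone and nonmonotone cases, and weak cluster points of the iterates are examined only once.

(ii) Boundedness and vanishing residuals are never established for the whole sequence. They are needed only on $J$, where both are read off from (3.3).

(iii) Only the minimality of $\|u-p\|$ is used. We need neither the convexity of $\Omega$ nor the variational characterization of its metric projection.

(iv) Inequality (2.4) replaces the separate arguments for firm nonexpansivity of the resolvent, nonexpansivity of $I-rG$, comparison of step sizes, and passage to the limit in the equilibrium inequality. Nor do we have to verify the strong nonexpansivity and NST conditions of [11] for a composite mapping. The approach of [11], on the other hand, covers Banach spaces, which ours does not.

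We end with the variational inequality case, which recovers the weak convergence theorem of [4] and [1, Theorem 3.4].

**Corollary 3.1.** *Let $T:C\to H$ be $\kappa$-inverse-strongly monotone. Let nonexpansive mappings $S_n:C\to C$ converge pointwise to $S$, with $F(S)=\bigcap_nF(S_n)$ and $\Omega=F(S)\cap VI(C,T)\ne\emptyset$. Suppose that $\beta_n\in[0,1]$ and $\lambda_n>0$ satisfy*
$$0<\liminf\beta_n\le\limsup\beta_n<1,\qquad0<\liminf\lambda_n\le\limsup\lambda_n<2\kappa.$$
*Then, for any $x_1\in C$, the sequence*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S_nP_C(x_n-\lambda_nTx_n)$$
*converges weakly to $\lim_nP_\Omega x_n\in\Omega$.*

*Proof.* Use Theorem 3.2 with $f=0$, $\varphi=0$, $A=B=T/2$ and $\alpha_n=\gamma_n=0$. Here $m=2\kappa$, and the resolvent is the metric projection $P_C$. ∎
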